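\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prp}{Proposition}
\newtheorem{crl}{Corollary}
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\DeclareMathOperator{\qcav}{qcav}

\title{A revealed-preference proof that personalized pricing\\
is irrelevant under cheap talk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An informed seller with finitely many products and state-independent costs
advises unit-demand consumers through cheap talk. Hu and Lei (2023) show that
personalized pricing cannot raise her highest equilibrium profit. We give a
simpler proof, which assigns no product to any market segment and never
compares two products. Of consumers' preferences over prices, it uses only
that an acceptable product stays acceptable when it becomes cheaper. The
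irrelevance result therefore extends from quasilinear utility to any utility
that is nonincreasing in the price paid. We also recover the
quasiconcave-envelope formula for profits in the quasilinear model.
\end{abstract}

\section{Introduction}\label{sec:intro}

Shoppers often rely on the seller to tell them which of her products is worth
buying. Her advice sorts them into segments with different beliefs, and one
would expect her to gain from quoting each segment its own prices. Hu and Lei
(2023) show that she does not when the advice is cheap talk, her costs do not
depend on what she knows, and consumers have unit demand and quasilinear
utility. For every segmentation, her highest equilibrium payoff is the monopoly
profit of the least profitable segment, with or without personalized prices.

Their proof, the simplest earlier one we know of, is an implementation
argument. It gives each segment a surplus-maximizing target product, equalizes
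the margins on the targets, and excludes the remaining products with
prohibitive prices. It then uses a formula for monopoly profits to verify that
no segment prefers another segment's target.

That proof is already short, but most of it can be dropped. Suppose that
\emph{every} product carries the same margin $t$. Then the seller cares only
whether a consumer buys, and not what he buys. A consumer who would accept some
product at a margin of at least $t$ also accepts it at margin $t$, so he is
willing to buy something. This is the whole argument
(Proposition~\ref{prp:main}). It has no targets, no prohibitive prices and no
inequalities between products.

We then derive Hu and Lei's characterization of the seller's highest payoff
over all segmentations, without appealing to a theorem on cheap talk.
Section~\ref{sec:credence} applies it to their credence-good setup and shortens
the proof of their condition for communication to be valuable.
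Section~\ref{sec:discuss} shows that our argument covers any consumer whose
utility is nonincreasing in the price he pays, although the inequality at the
center of the original proof can fail for such a consumer.

\section{Literature}\label{sec:lit}

The closest work is Hu and Lei (2023). The model and the results reproved in
Sections~\ref{sec:model} and~\ref{sec:credence} are theirs, as is the choice of
the lowest segment profit as the margin. An earlier version of their paper
obtained the envelope formula in the credence-good setup, by first finding a
splitting of the prior along which monopoly profits are constant. Our
contribution is the proofs and the extension in Section~\ref{sec:discuss}.

Lipnowski and Ravid (2020) show that the best cheap-talk payoff of a sender
with state-independent preferences is a quasiconcave envelope. Its max--min
description, equation~\eqref{eq:qcav} below, is known from their work. We
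verify it directly.

Equal margins are a standard way to remove an expert's incentive to misadvise;
see Dulleck and Kerschbamer (2006). Bonroy, Lemari\'e, and Trop\'eano (2013)
show that consumer risk aversion can upset efficiency in that setting. Our
extension concerns profits and makes no claim about efficiency.

A common price for all items is also a standard tool for approximating optimal
revenue (Guruswami et al.\ 2005; Balcan, Blum, and Mansour 2008). The
observation that revenue then depends only on the number of sales is familiar
from that literature, and we borrow it. Cai, Li, and Wu (2025) show that a
seller who commits to her disclosure policy earns at least half of the optimal
revenue with a common price.

\section{Model}\label{sec:model}

We use the model of Hu and Lei (2023). A seller (she) offers products
$a_1,\dots,a_N$. Each consumer (he) picks one action from
$A=\{a_0,a_1,\dots,a_N\}$, where $a_0$ means no purchase. A state
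$\omega\in\Omega\subseteq\mathbb{R}^\ell$, with common prior $\mu_0$,
determines his value $v(\omega,a)$, and $v(\omega,a_0)=0$. A \emph{belief}, the
prior included, is a distribution $\mu$ on $\Omega$ under which the expected
values $v(\mu,a)$ are defined and finite.

\paragraph{Payoffs}
Costs $c$ and price lists $p$ are functions from $A$ to $[0,\infty)$ that
vanish at $a_0$. Action $a$ gives a consumer with belief $\mu$ the payoff
$v(\mu,a)-p(a)$, and gives the seller its \emph{margin} $u^S(a,p)=p(a)-c(a)$.
Mixed actions are evaluated by expectation.

\paragraph{Timing}
The seller posts prices, privately learns the state, and sends a costless
message. The consumer then updates his belief and acts.

\paragraph{Segmentation}
A \emph{segmentation} of a belief $\mu$ is a finite family
$\{w_k,\mu_k\}_{k=1}^K$ of positive weights and beliefs with $\sum_k w_k=1$ and
$\sum_k w_k\mu_k=\mu$. Unless stated otherwise, $\mu=\mu_0$.

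\paragraph{Equilibrium segmentation}
A segmentation and mixed actions $\alpha_1,\dots,\alpha_K$ form an
\emph{equilibrium} under $p$ if
\begin{gather}
\text{each $\alpha_k$ is supported on actions optimal for segment $k$ under $p$,}
\tag{IC-C}\label{eq:icc}\\
u^S(\alpha_1,p)=\dots=u^S(\alpha_K,p).
\tag{IC-S}\label{eq:ics}
\end{gather}
The second condition is imposed by cheap talk, since the seller would never
send a message that earns less than another. The common value in
\eqref{eq:ics} is her \emph{equilibrium payoff}.

\subsection{Seller's highest equilibrium payoff}

Let $u^*$ be the supremum of the seller's equilibrium payoffs over all
segmentations and price lists. Let $\pi(\mu;p)$ be the largest margin among the
consumer's optimal actions at belief $\mu$ and prices $p$. The \emph{monopoly
profit} at $\mu$ is $\pi^*(\mu)=\max_p\pi(\mu;p)$.

This maximum exists. The consumer never pays more than $v(\mu,a)$ for $a$, and
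at the prices $\max\{v(\mu,a),0\}$ he is willing to pay exactly that for an
action maximizing $v(\mu,a)-c(a)$. Thus
\begin{equation}\label{eq:surplus}
\pi^*(\mu)=\max_{a\in A}\,\{v(\mu,a)-c(a)\}\ge 0 .
\end{equation}
The proof of Proposition~\ref{prp:main} uses only that the maximum exists and
is nonnegative.

\subsection{Personalized pricing}

Under \emph{personalized pricing}, segment $k$ faces its own list $p_k$, which
replaces $p$ for that segment in \eqref{eq:icc} and \eqref{eq:ics}.
\emph{Uniform pricing} is the special case $p_1=\dots=p_K$.

\subsection{Irrelevance of personalized pricing}

For $t\ge0$, let $p^t$ be the list that puts margin $t$ on every product:
\[
p^t(a)=c(a)+t\quad\text{for all }a\ne a_0 .
\]

\begin{prp}[Hu and Lei]\label{prp:main}
For every segmentation $\{w_k,\mu_k\}_{k=1}^K$, the seller's highest
equilibrium payoff is $t=\min_k\pi^*(\mu_k)$, under uniform and personalized
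pricing alike.
\end{prp}

\begin{proof}
An equilibrium payoff equals the profit from each segment, so it is at most
$t$. Now post $p^t$. If $t=0$, every action earns $t$. If $t>0$, each segment
is willing, under some list, to buy a product whose margin is at least $t$. The
list $p^t$ charges no more for that product, so it is still at least as good as
$a_0$. Hence each segment has an optimal action that is a purchase, and every
purchase earns $t$. In both cases \eqref{eq:icc} and \eqref{eq:ics} hold with
payoff $t$.
\end{proof}

This proves the irrelevance result. To optimize over segmentations, let
$\qcav f$ denote the least quasiconcave function above a function $f$ of
beliefs. Then
\begin{equation}\label{eq:qcav}
\qcav f(\mu)=\sup\Big\{\min_k f(\mu_k):
\{w_k,\mu_k\}_{k=1}^K\text{ is a segmentation of }\mu\Big\}.
\end{equation}
Indeed, the right side lies above $f$ and below every quasiconcave function
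above $f$. It is quasiconcave because segmentations of two beliefs combine into
a segmentation of any mixture of them. For $f=\pi^*$ the supremum is attained,
by a compactness argument given in the Appendix.

\begin{crl}\label{crl:value}
The payoff $u^*$ is attained under the list $p^{u^*}$, it is also the highest
equilibrium payoff under personalized pricing, and
\[
u^*=\max_p\,\qcav\pi(\mu_0;p)=\qcav\pi^*(\mu_0).
\]
\end{crl}

\begin{proof}
Let $T=\qcav\pi^*(\mu_0)$. By Proposition~\ref{prp:main} and \eqref{eq:qcav},
no equilibrium of either kind pays more than $T$. On a segmentation attaining
the supremum, $p^T$ earns $T$ in every segment. Hence $u^*=T$ and
$\qcav\pi(\mu_0;p^T)\ge T$. Finally, $\pi(\cdot\,;p)\le\pi^*$ gives
$\qcav\pi(\mu_0;p)\le T$ for every $p$.
\end{proof}

\begin{crl}\label{crl:distinct}
If $u^*>\pi^*(\mu_0)$, there is an equilibrium with $2\le K\le N$ segments that
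buy distinct products, each at margin $u^*$.
\end{crl}

\begin{proof}
Since $u^*>0$, every segment buys in the equilibrium just constructed. As in Hu
and Lei (2023), pool the segments that buy the same product. That product
remains optimal, because payoffs are linear in beliefs. If only one segment
remained, we would have $\pi^*(\mu_0)\ge u^*$.
\end{proof}

\section{Application to credence goods markets}\label{sec:credence}

\subsection{Credence-good setup}

In Hu and Lei's application, $\Omega=\{\omega_1,\dots,\omega_N\}$ is a set of
$N\ge2$ problems and $\mu_0$ has full support. Treatment $a_n$ costs $c_n$, and
$v(\omega_i,a_n)$ equals $l_i$ if $i\le n$ and $0$ otherwise. Both $l_i$ and
$c_i$ are strictly increasing in $i$, and $s_i=l_i-c_i>0$. Let $s_{(2)}$ be the
second largest of $s_1,\dots,s_N$, counted with multiplicity. Write
$\pi_n(\mu)=v(\mu,a_n)-c_n$, and let $\delta_i$ be the point mass at
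$\omega_i$.

\subsection{When is communication valuable?}

Hu and Lei prove the following condition by perturbing a three-way splitting of
the prior. We find a suitable segmentation directly.

\begin{prp}[Hu and Lei]\label{prp:benefit}
In the credence-good setup, $\qcav\pi^*(\mu_0)>\pi^*(\mu_0)$ if and only if
$\pi^*(\mu_0)<s_{(2)}$.
\end{prp}

\begin{proof}
Let $y=\pi^*(\mu_0)$, and recall that $u^*=\qcav\pi^*(\mu_0)$. If $u^*>y$,
Corollary~\ref{crl:distinct} gives two treatments that sell at margin $u^*$.
Since $a_i$ is never worth more than $l_i$, we get $s_{(2)}\ge u^*>y$.

Conversely, let $y<s_{(2)}$. By \eqref{eq:qcav}, we need a segmentation with
$\pi^*>y$ in every segment. If $y=0$, full disclosure is one. Otherwise
$y=\pi_n(\mu_0)>0$ for some $n\ge1$, and $s_i>y$ for some $i\ne n$. It suffices
to find a belief $\nu$ with
\begin{equation}\label{eq:nu}
\pi_n(\nu)<y<\pi_i(\nu).
\end{equation}
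Indeed, full support gives $\mu_0=\varepsilon\nu+(1-\varepsilon)\nu'$ for a
small $\varepsilon>0$ and a belief $\nu'$, and then $\pi_n(\nu')>y$ by
linearity.

If $i>n$, take $\nu=\delta_i$. If $i<n$, put $j=N$ when $n<N$ and $j=1$ when
$n=N$. Either way $\pi_n(\delta_j)<y$, and the treatments $a_i$ and $a_n$ have
equal values at $\omega_j$ and at $\omega_i$. So $\pi_i-\pi_n=c_n-c_i>0$ on the
interval of beliefs joining $\delta_j$ to $\delta_i$. The relatively open sets
$\{\pi_n<y\}$ and $\{\pi_i>y\}$ therefore cover this interval, and they contain
$\delta_j$ and $\delta_i$ respectively. By connectedness they meet, which gives
\eqref{eq:nu}.
\end{proof}

\section{Discussion}\label{sec:discuss}

\subsection{When utility is not quasilinear}

Suppose now that segment $k$ obtains utility $U_k(a,x)$ from taking action $a$
and paying $x$, and leave the rest of the model unchanged. This allows risk
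aversion and income effects.

\begin{prp}\label{prp:general}
Fix a segmentation and suppose that each $U_k(a,x)$ is nonincreasing in $x$.
Every equilibrium payoff $t\ge0$ under personalized pricing is also an
equilibrium payoff under the uniform list $p^t$.
\end{prp}

\begin{proof}
If $t=0$, any optimal actions will do. If $t>0$, the support of each $\alpha_k$
contains a product $a$ with $p_k(a)\ge c(a)+t$. Then
\[
U_k\big(a,p^t(a)\big)\ge U_k\big(a,p_k(a)\big)\ge U_k(a_0,0).
\]
So under $p^t$ some purchase is optimal for segment $k$, and it earns $t$.
\end{proof}

The argument through target products does not extend in this way.

\begin{eg}
Take two products with zero costs and two segments with $U_k(a_0,0)=0$ and
\[
U_1(a_1,x)=3-x,\quad U_1(a_2,x)=8-4x,\quad
U_2(a_1,x)=-x,\quad U_2(a_2,x)=1-x .
\]
A monopolist would sell $a_1$ to segment 1 at price $3$ and $a_2$ to segment 2
at price $1$. These are the targets, and the lowest segment profit is $t=1$.
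Under $p^t$, segment 1 gets $2$ from its own target and $4$ from the other one,
so the incentive constraint that Hu and Lei verify fails. Both segments buy
$a_2$, and the seller still earns $1$.
\end{eg}

\subsection{Concluding remarks}

A common margin secures the lowest segment profit for any segmentation, however
it arose. The role of cheap talk is to prevent the seller from earning more.
Without \eqref{eq:ics}, personalized prices earn the average
$\sum_k w_k\pi^*(\mu_k)$ rather than the minimum, and Hu and Lei (2023) show by
example that uniform prices can then fall short.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Balcan, Maria-Florina, Avrim Blum, and Yishay Mansour. 2008. ``Item
Pricing for Revenue Maximization.'' In \emph{Proceedings of the 9th ACM
Conference on Electronic Commerce}.

\item Bonroy, Olivier, St\'ephane Lemari\'e, and Jean-Philippe Trop\'eano.
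2013. ``Credence Goods, Experts and Risk Aversion.'' \emph{Economics Letters}
120: 464--467.

\item Cai, Yang, Yingkai Li, and Jinzhao Wu. 2025. ``Multi-Dimensional
Screening with Endogenous Information Disclosure.'' arXiv:2502.17809.

\item Dulleck, Uwe, and Rudolf Kerschbamer. 2006. ``On Doctors, Mechanics, and
Computer Specialists: The Economics of Credence Goods.'' \emph{Journal of
Economic Literature} 44 (1): 5--42.

\item Guruswami, Venkatesan, Jason D. Hartline, Anna R. Karlin, David Kempe,
Claire Kenyon, and Frank McSherry. 2005. ``On Profit-Maximizing Envy-Free
Pricing.'' In \emph{Proceedings of the 16th Annual ACM-SIAM Symposium on
Discrete Algorithms}.

\item Hu, Xiaoxiao, and Haoran Lei. 2023. ``Irrelevance of Personalized Pricing
under Strategic Market Segmentation.'' arXiv:2303.13295, revised version.
Earlier version titled ``Information Transmission in Monopolistic Credence
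Goods Markets.''

\item Kamenica, Emir, and Matthew Gentzkow. 2011. ``Bayesian Persuasion.''
\emph{American Economic Review} 101 (6): 2590--2615.

\item Lipnowski, Elliot, and Doron Ravid. 2020. ``Cheap Talk with Transparent
Motives.'' \emph{Econometrica} 88 (4): 1631--1660.
\end{list}

\appendix
\section{Appendix}

\subsection{Existence of an optimal segmentation}

Hu and Lei take the following fact from Lipnowski and Ravid (2020).
Proposition~\ref{prp:main} does not use it. We prove it to keep the corollaries
self-contained, using the standard device of treating messages as
recommendations (Kamenica and Gentzkow 2011).

\begin{lmm}
For $f=\pi^*$ and $\mu=\mu_0$, the supremum in \eqref{eq:qcav} is finite and
attained.
\end{lmm}

\begin{proof}
Call the supremum $T$. If $T=0$, the one-segment segmentation attains it, so
let $T>0$. For $0<t<T$, let $\Sigma_t$ be the set of
$\sigma\in L^\infty(\mu_0)^N$ with $\sigma_n\ge0$, $\sum_n\sigma_n=1$ and
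\[
\int\sigma_n(\omega)\,\big[v(\omega,a_n)-c(a_n)-t\big]\,d\mu_0(\omega)\ge0
\quad\text{for }n=1,\dots,N .
\]
These sets decrease in $t$. They are bounded, and weak$^*$ closed because the
values are integrable. By the Banach--Alaoglu theorem they are weak$^*$
compact.

They are also nonempty. Take a segmentation with $\pi^*(\mu_k)\ge t$ for all
$k$. By \eqref{eq:surplus}, we can label each segment with a product $a_n$ such
that $v(\mu_k,a_n)-c(a_n)\ge t$. Let $\sigma_n$ be the sum of
$w_k\,d\mu_k/d\mu_0$ over the segments labeled $a_n$. The densities exist
because $w_k\mu_k\le\mu_0$, and $\sigma\in\Sigma_t$.

Hence some $\sigma$ lies in every $\Sigma_t$. Put $w_n'=\int\sigma_n\,d\mu_0$,
discard the indices with $w_n'=0$, and let $d\mu_n'=(\sigma_n/w_n')\,d\mu_0$.
Then $\{w_n',\mu_n'\}$ is a segmentation with $\pi^*(\mu_n')\ge t$ for every
remaining $n$ and every $t<T$. So $T$ is finite and this segmentation attains
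it.
\end{proof}

\end{document}
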